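# Sharp Regularization Rates for the Bang-Bang Optimal Control Problem of the Stokes Equations on Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control problem for the Stokes equations on a convex polygon, with componentwise bounds $a<0<b$, is studied as the control cost $\nu$ tends to zero. The limit is assumed to be bang-bang, in the sense that both components of its adjoint velocity are nonzero almost everywhere. We show that the usual order $\sqrt\nu$ for the controls in $L^2$ occurs for some bounded data if and only if no edge is parallel to a coordinate axis and no angle is below Moffatt's angle $146.3^\circ$. Such a polygon has at least eleven vertices. For every other convex polygon we find the best possible order for targets in $W^{2,p'}$, with $p'>2$ close to $2$, logarithmic factors included. It is attained on an open and dense subset of the bang-bang targets. The order is $\nu^{1/4}$ on the unit square and $\nu^{0.365\ldots}$ on a tilted square. For the same targets, the velocities converge with every order below one.

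**Key words.** PDE-constrained optimization, Stokes equations, control constraints, bang-bang controls, Tikhonov regularization, corner singularities.

**AMS subject classifications.** 49K20, 49J30, 76D07, 65N30

## 1. Introduction

We study the limit $\nu\to0$ in the problem

$$\text{Minimize } J_\nu(q)=\frac12\|v-v_d\|_{L^2(\Omega)^2}^2+\frac\nu2\|q\|_{L^2(\Omega)^2}^2, \tag{1.1}$$

where the velocity $v$ solves

$$-\Delta v+\nabla p=f+q\ \text{ in }\Omega,\qquad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\Gamma, \tag{1.2}$$

and the control belongs to

$$Q_{ad}=\{q\in L^2(\Omega)^2:\ a_i\le q_i\le b_i\ \text{ a.e.},\ i=1,2\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex polygon with boundary $\Gamma$, the constants satisfy $a_i<0<b_i$, and $f,v_d\in L^\infty(\Omega)^2$.

For fixed $\nu>0$, Rösch and Vexler [14] approximate the optimal control $\bar q_\nu$ with order $h^2$ by clipping a discrete adjoint velocity, divided by $-\nu$, componentwise. Their proof needs a bound for the area of the elements on which $\bar q_\nu$ has kinks. As $\nu\to0$, the clipped function turns into a bang-bang control $\bar q_0$. We ask how fast this happens, and whether the answer depends on the polygon and on its position relative to the box.

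Rates for this limit are usually derived from a measure condition for the limit adjoint state $\bar w_0$:

$$m(\bar w_0,\varepsilon)\le C\varepsilon^\kappa,\qquad m(w,\varepsilon):=\sum_{i=1}^2\big|\{x\in\Omega:|w_i(x)|\le\varepsilon\}\big|. \tag{1.4}$$

Regularization estimates of this kind are due to D. Wachsmuth and G. Wachsmuth [15]. Von Daniels [3] obtains from (1.4) the order $\nu^{\kappa/2}$ for the control and $\nu^{(1+\kappa)/2}$ for the state, both in $L^2$. Converse results are given in [3, 16]. Deckelnick and Hinze [6] use (1.4) for discretization errors and show that $\kappa=1$ holds if the gradient of a scalar adjoint state does not vanish on its zero set. This value of $\kappa$ is the standard one, see also Casas, Wachsmuth, and Wachsmuth [2].

Bang-bang control of flows is treated by Casas and Chrysafinos [1], by Domínguez Corella, Jork, Nečasová, and Simon [7], and by Fuica and Jork [8]. Their estimates rest on second-order or growth hypotheses imposed on the solution. We know of no work that determines which exponents an incompressible flow can have.

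We do this for every convex polygon. The value $\kappa=1$ turns out to be impossible, for all bounded data, on every convex polygon with at most ten vertices. Quadratic growth in $L^1$ at a bang-bang solution fails there as well. For targets with two derivatives, we replace (1.4) by an explicit function of the geometry. It is a lower bound for all bang-bang targets and, whenever $\kappa=1$ is impossible, an upper bound for generic ones. The loss affects the control near the boundary, but costs the velocity no power of $\nu$.

Two facts from fluid mechanics are responsible. The normal velocity vanishes quadratically at a no-slip wall, and a corner contains the eddies found by Dean and Montagnon [5] and Moffatt [13]. The corner expansions that we use are classical [4, 9, 12]. The passage from level sets to control errors in Lemma 4.1 follows [3, 15]. The new parts are the bounds for the level sets and a nondegeneracy property of Moffatt's eigenfunction, which is needed for their sharpness.

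Section 2 states the results, and Section 3 describes the flow near a corner. Lower bounds are proved in Section 4 and upper bounds in Section 5. Section 6 treats regular polygons and, as the only three-dimensional case, the cube.

## 2. Corner exponents and convergence results

Norms and inner products without subscript are those of $L^2$. Let $Sg$ denote the velocity solving (1.2) with right-hand side $g$. The operator $S$ is self-adjoint in $L^2(\Omega)^2$.

LEMMA 2.1. *The operator $S$ is bounded from $L^2$ to $H^2$, and from $L^{p'}$ to $W^{2,p'}$ for all $p'>2$ sufficiently close to $2$.*

*Proof.* See [11] and [9, Section 7.3]. □

We fix such a $p'$, close enough to $2$ for Lemma 3.2 below, and put $X=W^{2,p'}(\Omega)^2\subset C^1(\bar\Omega)^2$. For a minimizer $\bar q_\nu$ we write

$$\bar v_\nu=S(f+\bar q_\nu),\qquad \bar w_\nu=S(\bar v_\nu-v_d).$$

LEMMA 2.2. *Minimizers exist for all $\nu\ge0$, and $\bar v_\nu$, $\bar w_\nu$ are unique. An admissible control is optimal if and only if*

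$$(\bar w_\nu+\nu\bar q_\nu,q-\bar q_\nu)\ge0\quad\text{for all }q\in Q_{ad}. \tag{2.1}$$

This is standard, see [3, Section 2]. For $\nu>0$, condition (2.1) says that $\bar q_\nu$ is the pointwise projection of $-\bar w_\nu/\nu$ onto the box. For $\nu=0$ it says

$$\bar q_{0,i}=a_i\ \text{ where }\bar w_{0,i}>0,\qquad \bar q_{0,i}=b_i\ \text{ where }\bar w_{0,i}<0. \tag{2.2}$$

Given $f$, we call $v_d$ a *bang-bang target* if both components of $\bar w_0$ are nonzero almost everywhere. Then $\bar q_0$ is unique.

For an angle $\alpha\in(0,\pi)$, let $\lambda=\lambda(\alpha)$ be the root of

$$\sin(\lambda\alpha)=-\lambda\sin\alpha \tag{2.3}$$

with smallest positive real part and $\operatorname{Im}\lambda\ge0$. It is real if and only if $\alpha\ge\alpha^*$, where

$$\frac{\sin\alpha^*}{\alpha^*}=-\min_{z>0}\frac{\sin z}{z},\qquad \alpha^*\approx146.3^\circ .$$

We set $\gamma(\alpha)=\min\{\operatorname{Re}\lambda(\alpha),3\}$ and denote by $\gamma_\Omega$ the maximum of $\gamma(\alpha)$ over the interior angles of $\Omega$. The rate function $\Phi$ is defined as follows. In cases (II)–(V), no edge is parallel to a coordinate axis.

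| Case | Geometry | $\Phi(\varepsilon)$ |
|---|---|---|
| (I) | some edge is parallel to a coordinate axis | $\varepsilon^{1/2}$ |
| (II) | $\gamma_\Omega>2$ | $\varepsilon^{2/\gamma_\Omega}$ |
| (III) | $\gamma_\Omega=2$ | $\varepsilon\ln^2\varepsilon$ |
| (IV) | $\gamma_\Omega<2$, some angle is smaller than $\alpha^*$ | $\varepsilon\lvert\ln\varepsilon\rvert$ |
| (V) | all angles are at least $\alpha^*$ | $\varepsilon$ |

By Lemma 3.1, $\gamma_\Omega<2$ in case (V), so exactly one case occurs. Case (V) requires at least eleven vertices, because $2\pi/(\pi-\alpha^*)>10$.

In the following theorems $f\in L^\infty(\Omega)^2$ is arbitrary and fixed, and constants may depend on the data.

THEOREM 2.3. *In cases (I)–(IV), every $v_d\in L^\infty(\Omega)^2$ satisfies*

$$\lim_{\varepsilon\to0}\frac{m(\bar w_0,\varepsilon)}{\varepsilon}=\infty,$$

*and every bang-bang target $v_d\in L^\infty(\Omega)^2$ satisfies*

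$$\lim_{\nu\to0}\frac{\|\bar q_\nu-\bar q_0\|}{\sqrt\nu}=\infty .$$

*In case (V) there is a bang-bang target $v_d\in X$ for which both quotients stay bounded.*

THEOREM 2.4. *For every bang-bang target $v_d\in X$ there is $c>0$ such that, for small $\varepsilon$ and $\nu$,*

$$m(\bar w_0,\varepsilon)\ge c\,\Phi(\varepsilon),\qquad \|\bar q_\nu-\bar q_0\|^2\ge c\,\Phi(\nu). \tag{2.4}$$

THEOREM 2.5. *There is a nonempty set $\mathcal G$ of bang-bang targets that is open in $X$ and dense in the set of all bang-bang targets in $X$, with the following property. In cases (I)–(IV), every $v_d\in\mathcal G$ satisfies, for small $\varepsilon$ and $\nu$,*

$$m(\bar w_0,\varepsilon)\le C\,\Phi(\varepsilon),\qquad \|\bar q_\nu-\bar q_0\|^2\le C\,\Phi(\nu). \tag{2.5}$$

*In case (V), these bounds hold with an additional factor $|\ln\varepsilon|$ and $|\ln\nu|$, respectively.*

The last result concerns the velocity, and it includes a discretization of the state equation. Let $S_h$, $0<h\le1$, be linear operators with

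$$\|S-S_h\|_{L^2\to L^2}\le Ch^2,\qquad \|S_h^*\|_{L^2\to L^\infty}\le C. \tag{2.6}$$

These bounds hold for the stable and stabilized elements of [14], see Lemmas 3.2 and 3.3 there. We also allow $h=0$ with $S_0=S$. Let $q_{\nu,h}\in Q_{ad}$ be any solution of the problem in which $S$ is replaced by $S_h$. This is the variational discretization of Hinze [10]; the control space is not discretized. We put

$$v_{\nu,h}=S_h(f+q_{\nu,h}),\qquad e_h=\|(S-S_h^*)(\bar v_0-v_d)\|_{L^\infty},\qquad d(x)=\operatorname{dist}(x,\Gamma).$$

THEOREM 2.6. *Let $v_d\in\mathcal G$ and $0<\eta<1$, and assume (2.6). Then, for all $\nu,h\in[0,1]$,*

$$\|v_{\nu,h}-\bar v_0\|+\|d\,(q_{\nu,h}-\bar q_0)\|_{L^1}\le C_\eta\,(\nu+h^2+e_h)^{1-\eta}. \tag{2.7}$$

On the unit square, for example, the best exponent in (1.4) for targets in $X$ is $\kappa=1/2$. The general theory [3] then gives the order $\nu^{3/4}$ for the velocity, whereas (2.7) with $h=0$ gives $\nu^{1-\eta}$. The reason is that a force acting close to a no-slip wall moves little fluid.

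## 3. Results from corner regularity theory

We write $Sg=(\partial_2\psi,-\partial_1\psi)$. The stream function $\psi\in H_0^2(\Omega)$ solves

$$\Delta^2\psi=F:=\partial_1g_2-\partial_2g_1 .$$

Every $F\in C^\infty(\bar\Omega)$ arises from a smooth $g$: extend $F$ and integrate in $x_1$. A function is called *clamped* if it vanishes together with its gradient on the edges.

Along an edge we use the tangential coordinate $s$ and the inner normal coordinate $t$. The *wall shear* of a clamped function is $\omega(s)=\partial_t^2\psi(s,0)=\Delta\psi(s,0)$. The other second derivatives vanish on the edge.

The exponents at a vertex of angle $\alpha$ are the roots $\lambda'\ne1$, with positive real part, of

$$\sin^2(\lambda'\alpha)=\lambda'^2\sin^2\alpha. \tag{3.1}$$

LEMMA 3.1. *We have $\pi<\alpha\operatorname{Re}\lambda<3\pi/2$. The root $\lambda$ is nonreal for $\alpha<\alpha^*$, double for $\alpha=\alpha^*$, and real and simple for $\alpha>\alpha^*$. All exponents other than $\lambda,\bar\lambda$ have real part larger than $\operatorname{Re}\lambda$, and larger than $2\pi/\alpha$ if $\alpha\le\alpha^*$.*

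*Proof.* This is known [4, 13], and we recall the argument. Put $z=\lambda'\alpha=x+iy$ with $x>0$, and $k=\sin\alpha/\alpha\in(0,1)$. A nonreal root of $\sin z=\pm kz$ satisfies

$$\sin x\cosh y=\pm kx,\qquad \cos x\sinh y=\pm ky .$$

For the plus sign this gives $\sin x>0$, $\cos x>0$ and $\tan x<x$, hence $x>2\pi$. The only real root in $(0,2\pi]$ is $z=\alpha$.

For the minus sign, nonreal roots have $\sin x<0$ and $\cos x<0$. No root has $x\le\pi$ or $x=2\pi$. By continuity in $k$, the strip $\pi<x<2\pi$ contains two roots, as it does for small $k$. They are real exactly if $\alpha\ge\alpha^*$. They then lie on either side of the minimum point $4.493\ldots<3\pi/2$ of $\sin z/z$, or both equal it. □

Since $\alpha^*>3\pi/4$, a real $\lambda$ lies in $(1,2)$.

We use polar coordinates at the vertex with $|\theta|<\alpha/2$, and put $\mu=\lambda-1$. Moffatt's eigenfunction is

$$\Psi=r^{\lambda+1}\Big(\cos\mu\theta+\frac{H}{\lambda+1}\cos(\lambda+1)\theta\Big),\qquad H=\frac{\sin\mu\alpha}{\sin\alpha}. \tag{3.2}$$

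It is biharmonic, and it is clamped by (2.3). Its wall shear on both edges is $4\lambda\cos(\mu\alpha/2)\,r^{\mu}$. The constant in front is nonzero, and it is positive for real $\lambda$. We also set $P=(\ell_1\ell_2)^2$, where $\ell_1,\ell_2$ are the distances to the lines through the two edges.

LEMMA 3.2. *Let $F\in W^{1,p'}(\Omega)$. Then $\psi$ is of class $C^4$ on $\bar\Omega$ away from the vertices and depends continuously on $F$ in this sense. Near a vertex with $\alpha\ne\alpha^*$,*

$$\psi=\psi^*+R,\qquad \psi^*=\operatorname{Re}(A\Psi)+A'P,\qquad |D^kR|\le C\|F\|_{W^{1,p'}}\,r^{1+\gamma'-k}\quad(0\le k\le4). \tag{3.3}$$

*The coefficients depend linearly and continuously on $F$. The coefficient $A'$ is real, and so is $A$ if $\lambda$ is real. We have $A=0$ if $\operatorname{Re}\lambda>3$, and $A'=0$ if $\operatorname{Re}\lambda<3$. The number $\gamma'$ exceeds $\gamma=\gamma(\alpha)$, and it exceeds $2$ if $\alpha<\alpha^*$.*

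*For $\alpha=\alpha^*$, the same holds with $\psi^*=A\Psi$, $\psi=\psi^*\ln(1/r)+R$, and $\gamma'=\gamma$.*

*Proof.* For $p'>2$ close to $2$, no exponent has real part $4-2/p'$. By [9, Sections 7.2 and 7.3], see also [12], $\psi$ is then the sum of a function in $W^{5,p'}(\Omega)$ and finitely many cut-off singular functions. These are biharmonic and clamped in the sector. They have the form $r^{1+\lambda'}\varphi(\theta)$, with an additional logarithmic solution at a double root, and belong to the exponents with $\operatorname{Re}\lambda'<4-2/p'$. All parts depend continuously on $F$.

The regular part is clamped and lies in $C^{4,1-2/p'}(\bar\Omega)$. Its Taylor polynomial of degree four at the vertex is therefore divisible by $\ell_1^2\ell_2^2$, so it is a multiple of $P$. By Lemma 3.1, all terms not listed in $\psi^*$ can be put into $R$. □

For forces that are only bounded, we use the following statement.

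LEMMA 3.3. *Let $g\in L^\infty(\Omega)^2$. If an edge $E$ ends at a vertex with $\alpha<\alpha^*$, then $\int_E ds/|\omega|=\infty$.*

*Proof.* Take a point of $\Gamma$ as origin, and let $s$ be the distance from it along an edge. We claim that, as $s\to0$,

$$\omega(s)=\omega(0)+O(s|\ln s|) \tag{3.4}$$

at an inner point of an edge, and

$$\omega(s)=\operatorname{Re}(\tilde A s^{\lambda-1})+O(s|\ln s|) \tag{3.5}$$

at a vertex with $\alpha<\alpha^*$, where $\tilde A=0$ if $\operatorname{Re}\lambda\ge2$.

By convexity, the polygons $\Omega_j=2^{-j}\Omega$ decrease. Let $\psi_j$ be the stream function of the Stokes problem in $\Omega_j$ with force $g$. By scaling and Lemma 2.1, the functions $2^{3j}\psi_j(2^{-j}x)$ are bounded in $C^2(\bar\Omega)$. Hence so are

$$z_j(x)=2^{3j}(\psi_{j-1}-\psi_j)(2^{-j}x),\qquad j\ge1 .$$

These functions are biharmonic, and they are clamped near the origin. Let $\zeta$ be a cut-off function that equals one near the origin and has small support. By local regularity at flat boundaries, $\Delta^2(\zeta z_j)$ is bounded in $W^{1,p'}$.

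We apply Lemma 3.2. Uniformly in $j$ and $s\le s_0$, the wall shear $\sigma_j$ of $z_j$ satisfies $\sigma_j(s)=\sigma_j(0)+O(s)$ in the first case. In the second case, $\sigma_j(s)=\operatorname{Re}(A_js^{\lambda-1})+O(s)$ with bounded $A_j$, and we may take $A_j=0$ if $\operatorname{Re}\lambda\ge2$.

Choose $J$ with $s_0/2<2^Js\le s_0$. The wall shear of $\psi_J$ is $O(2^{-J})=O(s)$. Thus

$$\omega(s')=\sum_{j=1}^J2^{-j}\sigma_j(2^js')+O(s)\qquad\text{for }s'\in\{0,s\}.$$

This gives (3.4). It gives (3.5) with $\tilde A=\sum_{j\ge1}2^{j(\lambda-2)}A_j$, since the terms with $j>J$ contribute $O(s)$.

If $\tilde A=0$, then $1/|\omega|$ is not integrable at the vertex. Otherwise $\operatorname{Re}\lambda<2$ and $\operatorname{Im}\lambda>0$, so $\omega$ has a zero inside $E$. By (3.4), $1/|\omega|$ is not integrable there. □

The upper bounds require that no Cartesian component of the eddy has a degenerate zero along a whole ray. This is a consequence of the next lemma.

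LEMMA 3.4. *If $\operatorname{Re}\lambda\le3$, then $\det D^2\Psi\ne0$ in the open sector.*

*Proof.* Differentiating (3.2), we find

$$\det D^2\Psi=\lambda^2r^{2\mu}\big(4\cos^2\mu\theta-\mu^2-H^2-2\mu H\cos2\theta\big).$$

The bracket is even in $\theta$ and vanishes at $\theta=\alpha/2$, because $\Psi$ is clamped. It therefore equals

$$-2\mu\int_{2|\theta|}^{\alpha}\big(H-G(\xi)\big)\sin\xi\,d\xi,\qquad G(\xi)=\frac{\sin\mu\xi}{\sin\xi},\quad H=G(\alpha).$$

It suffices to show

$$|G(\xi)|<|H|\quad\text{for }0<\xi<\alpha, \tag{3.6}$$

since then $1-G/H$ has positive real part. Write $\mu=\mu_1+i\mu_2$, so that $0<\mu_1\le2$ and

$$|G|^2=N/\sin^2\xi,\qquad N=\sin^2\mu_1\xi+\sinh^2\mu_2\xi .$$

If $\mu_1\le1$, both $\sin\mu_1\xi/\sin\xi$ and $\sinh\mu_2\xi/\sin\xi$ are nonnegative and nondecreasing on $(0,\pi)$. One of them increases strictly, since $\lambda\neq 2$. This gives (3.6).

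Now let $1<\mu_1\le2$, so that $\mu_2>0$. We have $(|G|^2)'=Y/\sin^2\xi$ with $Y=N'-2N\cot\xi$, and

$$(\sin^2\xi\;Y')'=4\sin^2\xi\,\big[\mu_2(\mu_2^2+1)\sinh2\mu_2\xi-\mu_1(\mu_1^2-1)\sin2\mu_1\xi\big].$$

The square bracket vanishes at $0$, is strictly convex on $[0,\pi/(2\mu_1)]$, and is positive on $[\pi/(2\mu_1),\pi/\mu_1]$. By Lemma 3.1,

$$\mu_1\alpha=\alpha\operatorname{Re}\lambda\,\Big(1-\frac1{\operatorname{Re}\lambda}\Big)<\frac{3\pi}2\cdot\frac23=\pi .$$

So on $(0,\alpha)$ the bracket is first negative and then positive, where either part may be empty. Both $\sin^2\xi\,Y'$ and $Y$ tend to zero as $\xi\to0$. Two integrations show that $Y$ has the same sign pattern. Consequently $|G(\xi)|<\max\{|\mu|,|H|\}$ on $(0,\alpha)$.

It remains to compare $|\mu|$ and $|H|$. Taking moduli in (2.3) gives

$$\sin^2(\alpha\operatorname{Re}\lambda)+\sinh^2\mu_2\alpha=|\lambda|^2\sin^2\alpha .$$

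With $n=2\operatorname{Re}\lambda-1>3$, it follows that

$$|H|^2-|\mu|^2=n-\frac{\sin n\alpha}{\sin\alpha}.$$

This is positive, because $\pi/3<\alpha<3\pi/4$ by Lemma 3.1. □

## 4. Lower bounds

We first relate the control error to level sets. Put $M=\max_i\{-a_i,b_i\}$ and $\delta_0=\frac12\min_i\{-a_i,b_i\}$.

LEMMA 4.1. *For a bang-bang target and $\nu>0$ we have $\|\bar v_\nu-\bar v_0\|^2\le C\nu$ and*

$$\delta_0^2\,m(\bar w_\nu,\delta_0\nu)\le\|\bar q_\nu-\bar q_0\|^2\le C\|\bar q_\nu-\bar q_0\|_{L^1}\le C\,m(\bar w_0,2M\nu). \tag{4.1}$$

*Proof.* Where $|\bar w_{\nu,i}|\le\delta_0\nu$, we have $|\bar q_{\nu,i}|\le\delta_0$ and $|\bar q_{0,i}|\ge2\delta_0$. This gives the first inequality in (4.1). The second holds because the controls are bounded.

Put $z=\bar q_\nu-\bar q_0$. Testing (2.1) with $\bar q_0$ and using (2.2), we obtain

$$\|\bar v_\nu-\bar v_0\|^2+\sum_i\int_\Omega\big(|\bar w_{0,i}|-M\nu\big)|z_i|\,dx\le0 .$$

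This implies the bound for the velocity. The factor in the integral exceeds $M\nu$ where $|\bar w_{0,i}|>2M\nu$, and it is at least $-M\nu$ elsewhere. Hence

$$\sum_i\int_\Omega|z_i|\,dx\le2\sum_i\int_{\{|\bar w_{0,i}|\le2M\nu\}}|z_i|\,dx\le4M\,m(\bar w_0,2M\nu).\qquad\square$$

LEMMA 4.2. *Let $w^k\to w$ in $C^1(\bar\Omega)^2$, where all fields are divergence free and vanish on $\Gamma$, and let $\varepsilon_k\downarrow0$. Let $\omega$ be the wall shear belonging to $w$. For every edge $E$ with unit tangent $\tau$ and for $i=1,2$,*

$$\liminf_{k\to\infty}\frac{m(w^k,\varepsilon_k)}{\varepsilon_k}\ge\int_E\frac{ds}{|\tau_i\,\omega|}.$$

*Proof.* On $E$ we have $\partial_tw=\pm\omega\tau$. Let $I$ be a compact segment in the open edge, and let $\eta>0$. For large $k$, small $t$, and $s\in I$,

$$|w^k_i(s,t)|\le(|\tau_i\omega(s)|+\eta)\,t .$$

The lower limit is thus at least $\int_Ids/(|\tau_i\omega|+\eta)$. Let $\eta\to0$ and let $I$ exhaust $E$. □

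*Proof.* (Theorem 2.3, cases (I)–(IV)) Either $\tau_i=0$ on some edge, or Lemma 3.3 applies to $g=\bar v_0-v_d$. In both cases, one of the integrals in Lemma 4.2 for $w=\bar w_0$ is infinite. The choice $w^k=\bar w_0$ gives the first assertion.

For a bang-bang target, $\bar v_\nu\to\bar v_0$ in $L^2$ by Lemma 4.1, and $\bar v_\nu$ is bounded in $X$. Hence $\bar v_\nu\to\bar v_0$ uniformly, and $\bar w_\nu\to\bar w_0$ in $C^1(\bar\Omega)^2$. The second assertion follows from Lemma 4.2 and (4.1). □

LEMMA 4.3. *For every bounded set $\mathcal B\subset X$ there are $c,\varepsilon_0>0$ with $m(Sg,\varepsilon)\ge c\,\Phi(\varepsilon)$ for all $g\in\mathcal B$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $w=Sg$. All constants below are uniform in $g\in\mathcal B$ by Lemma 3.2.

In case (I), one component of $w$ is $\pm\partial_s\psi$ near an edge. Both $\partial_s\psi$ and $\partial_t\partial_s\psi$ vanish for $t=0$, so this component is bounded by $Ct^2$ near a fixed segment. In case (II), $|w|\le Cr^{\gamma_\Omega}$ near some vertex. In case (V), $|w|\le Cd$. Each of these bounds gives the assertion.

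In cases (III) and (IV), choose a vertex with $\alpha<\alpha^*$, and with $\gamma=2$ in case (III). We may assume $\gamma\le2<\gamma'\le3$ in (3.3). On one of its edges, for $s\le r_0$,

$$|\omega(s)-\operatorname{Re}(A_1s^{\lambda-1})|\le Ls^{\gamma'-1},$$

where $A_1$ is a fixed nonzero multiple of $A$. Put

$$r_1=\min\Big\{r_0,\big(|A_1|/2L\big)^{1/(\gamma'-\gamma)}\Big\}.$$

Then $|A|\le Cr_1^{\gamma'-\gamma}$. We compare $r_1$ with $\rho=\varepsilon^{1/8}$.

Suppose $r_1\le\rho$. For $\rho/2\le r\le2\rho$ we have $|D^2\psi|\le C\rho^{\gamma'-1}$. So $|w|\le C\rho^{\gamma'-1}t$ for $\rho<s<3\rho/2$ and $0<t<c\rho$. As $\varepsilon\rho^{1-\gamma'}\le\rho^6$, we obtain

$$m(w,\varepsilon)\ge c\,\varepsilon\rho^{2-\gamma'}=c\,\varepsilon^{1-(\gamma'-2)/8}\ge c\,\Phi(\varepsilon).$$

Suppose $r_1>\rho$. For $s\le r_1$, the remainder is at most half the amplitude of the oscillating term. With $\vartheta=e^{-2\pi/\operatorname{Im}\lambda}$, the wall shear therefore has zeros

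$$s_k\in[\vartheta^{2k+1}r_1,\vartheta^{2k}r_1],\qquad k\ge0 .$$

For small $c_0$, the triangles $T_k=\{0<t<s_k-s<c_0s_k\}$ are disjoint and lie in $\Omega$. On $T_k$,

$$|D^3\psi|\le C\big(|A|s_k^{\gamma-2}+s_k^{\gamma'-2}\big).$$

This is bounded by a constant for $k=0$, and for all $k$ if $\gamma=2$. For these $k$ we get $|w|\le Ct(s_k-s)$ on $T_k$, because $D^2\psi(s_k,0)=0$. If $s_k\ge\varepsilon^{1/4}$, then

$$|\{x\in T_k:|w|\le\varepsilon\}|\ge c\int_{\sqrt\varepsilon}^{c_0s_k}\frac{\varepsilon}{\xi}\,d\xi\ge c\,\varepsilon|\ln\varepsilon| .$$

The condition $s_k\ge\varepsilon^{1/4}$ holds for $k=0$, which settles case (IV). It holds for at least $c|\ln\varepsilon|$ indices, which settles case (III). □

*Proof.* (Theorem 2.4) The functions $\bar v_\nu-v_d$, $\nu\ge0$, are bounded in $X$. Apply Lemma 4.3 and (4.1). □

REMARK 4.4. Suppose that a bang-bang target satisfies the growth condition

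$$J_0(q)-J_0(\bar q_0)\ge c\|q-\bar q_0\|_{L^1}^{1+1/\kappa}$$

for admissible $q$ near $\bar q_0$ in $L^1$. Since $J_0(\bar q_\nu)-J_0(\bar q_0)\le C\nu\|\bar q_\nu-\bar q_0\|_{L^1}$, it follows that $\|\bar q_\nu-\bar q_0\|_{L^1}=O(\nu^\kappa)$. By Theorem 2.3, quadratic growth is impossible in cases (I)–(IV). For $v_d\in X$ on the unit square, the growth is at best cubic.

REMARK 4.5. The proof of Lemma 4.2 also works on a bounded planar domain of class $C^2$. There $\tau_1$ is Lipschitz continuous and has a zero, so the integral is infinite. Thus no divergence free field in $C^1(\bar\Omega)^2$ with zero trace satisfies (1.4) with $\kappa=1$ on such a domain, whatever equation it solves.

## 5. Verification of the upper bounds for generic targets

In this section $u$ stands for either of the derivatives $\partial_e\psi$, where $e$ is a coordinate direction. We call a clamped $C^4$ function $\psi$ *regular*

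- at an interior point, if for both choices of $u$ one of the quantities $u$, $\nabla u$, $\det D^2u$ is nonzero there;
- at a point of an open edge, if $(\omega,\omega')\ne(0,0)$ and $(\omega',\omega'')\ne(0,0)$ there.

We call it *strictly regular* if, in addition, $(u,\nabla u)\ne0$ in the first case and $\omega\ne0$ in the second.

LEMMA 5.1. *Let $D$ be $\Omega$ or a sector, and let $K\subset\bar D$ be compact and contain no vertex. Let $\mathcal F$ be a set of clamped functions, compact in the $C^4$-norm of a relative neighborhood of $K$, all of which are regular on $K$. Then every clamped function sufficiently close to $\mathcal F$ is regular on $K$. With a uniform constant, it satisfies for $0<\delta\le1/2$*

$$|K\cap\{|u|\le\delta\}|\le C\phi(\delta),\qquad \int_{K\cap\{|u|\le\delta\}}\operatorname{dist}(x,\partial D)\,dx\le C\delta|\ln\delta|, \tag{5.1}$$

*where $\phi(\delta)=\delta^{1/2}$. If no edge of $D$ is parallel to an axis, one may take $\phi(\delta)=\delta|\ln\delta|$. If, moreover, the elements of $\mathcal F$ are strictly regular on $K$, one may take $\phi(\delta)=\delta$.*

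*Proof.* By compactness, it suffices to consider functions close to one element of $\mathcal F$ in a small neighborhood of one point.

Let the point be interior. If $(u,\nabla u)\ne0$, the measure is $O(\delta)$. Otherwise every nearby function has a single critical point $\tilde x$ in the neighborhood, with $|\nabla u(x)|\ge c|x-\tilde x|$ and $|D^2u|\le C$. By scaling, each dyadic annulus around $\tilde x$ contributes $O(\delta)$. Summing over the radii above $\sqrt\delta$ and adding the remaining disc gives $O(\delta|\ln\delta|)$.

Let the point lie on an edge. Put $k=2$ if $e$ is parallel to the edge, and $k=1$ otherwise. Taylor's formula gives $u=t^kW$, where $W\in C^1$ depends continuously on $\psi\in C^4$. The function $W(s,0)$ is a nonzero multiple of $\omega^{(k-1)}(s)$. Hence $|W|\ge c$ or $|\partial_sW|\ge c$ holds throughout a small rectangle. This shows regularity at all its points.

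The section of $\{|u|\le\delta\}$ at height $t$ has length at most $C\min\{1,\delta t^{-k}\}$. Its integral over $t$ is $O(\delta^{1/2})$ for $k=2$ and $O(\delta|\ln\delta|)$ for $k=1$. With the weight $t$, it is $O(\delta|\ln\delta|)$ in both cases. If $k=1$ and $|W|\ge c$, the set lies in $\{t\le C\delta\}$. □

LEMMA 5.2. *The leading part $\psi^*$ of Lemma 3.2 is regular on the closed sector without its vertex in each of the following cases:*

1. *$\operatorname{Re}\lambda<3$ and $A\ne0$. For real $\lambda$ it is then strictly regular.*
2. *$\operatorname{Re}\lambda>3$ and $A'\ne0$.*
3. *$\operatorname{Re}\lambda=3$, $A\ne0$, and $A'$ lies outside a null set depending on $A$.*

*Proof.* Write $\partial_e\Psi=r^\lambda U(\theta)$. If $\operatorname{Re}\lambda\le3$, Lemma 3.4 shows that $U$ and $U'$ have no common zero in $|\theta|<\alpha/2$.

(1) For real $\lambda$, we have $\nabla u\ne0$ in the interior, and $\omega$, $\omega'$ do not vanish. Let $\lambda$ be nonreal. A function $\operatorname{Re}(zr^{\lambda-j})$ with $z\ne0$ and $j\in\mathbb Z$ has only simple zeros in $r>0$. This covers $\omega$, $\omega'$, and the restriction of $u$ to every ray with $U\ne0$.

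On a ray with $U=0$, the function $u$ vanishes identically, and $\partial_\theta u=\operatorname{Re}(Ar^\lambda U')$ has only simple zeros. At such a zero, $\partial_r^2u=0$ and $\partial_r\partial_\theta u\ne0$. Hence $\det D^2u\ne0$.

(2) We have $\partial_eP=2\ell_1\ell_2\,\partial_e(\ell_1\ell_2)$, and the last factor is a nonzero linear form. So $\partial_eP$ vanishes on at most one interior ray, with nonzero gradient. The wall shear of $P$ is a positive multiple of $s^2$.

(3) Here $u=u_0+A'\partial_eP$ with $u_0=\operatorname{Re}(Ar^\lambda U)$. If $u$ and $\nabla u$ vanish at a point where $\partial_eP\ne0$, then $-A'$ is a critical value of $u_0/\partial_eP$. These values form a null set by Sard's theorem.

On the possible ray where $\partial_eP=0$, we argue as in (1) if $U\ne0$. If $U=0$, then $\partial_\theta u$ has there the form

$$r^j\big(A'c_1+c_2\cos(\operatorname{Im}\lambda\,\ln r+c_3)\big),\qquad c_1,c_2\ne0 .$$

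The functions $\omega$ and $\omega'$ have this form too. Its zeros are simple unless $|A'c_1|=|c_2|$, and we conclude as in (1). □

Let $\mathcal N$ be the set of all $g\in X$ such that $\psi$ is regular on $\bar\Omega$ without the vertices and each leading part $\psi^*$ is regular on its closed sector without the vertex.

LEMMA 5.3. *The set $\mathcal N$ is open and dense in $X$. For $g\in\mathcal N$, $w=Sg$, and small $\varepsilon$, we have $m(w,\varepsilon)\le C\Phi(\varepsilon)$ in cases (I)–(IV) and $m(w,\varepsilon)\le C\varepsilon|\ln\varepsilon|$ in case (V). In all cases,*

$$\sum_i\int_{\{|w_i|\le\varepsilon\}}d\,dx\le C\varepsilon\ln^2\varepsilon. \tag{5.2}$$

*If $\psi$ and all $\psi^*$ are strictly regular in case (V), then $m(w,\varepsilon)\le C\varepsilon$.*

*Proof.* *Rescaling at a vertex.* Suppose that $\psi^*$ is regular. The functions $\rho^{-1-\gamma}\psi^*(\rho\,\cdot)$ are constant or periodic in $\ln\rho$. They form a compact set $\mathcal F$ of functions that are regular on $K=\{1/2\le r\le1\}$.

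Put $n(\rho)=\rho^{1+\gamma}$, with an additional factor $\ln(1/\rho)$ if $\alpha=\alpha^*$. By Lemma 3.2, there are $\rho_0\in(0,1/e)$ and a neighborhood of $g$ with the following property. For every force in this neighborhood and every $\rho\le\rho_0$, both $\psi(\rho\,\cdot)/n(\rho)$ and the rescaled leading part are as close to $\mathcal F$ as Lemma 5.1 requires. In particular, for these forces $\psi$ is regular on $0<r\le\rho_0$, and the leading part is regular.

*Openness.* Apply this at each vertex, and apply Lemma 5.1 to the compact remainder of $\bar\Omega$.

*Density.* Let $\zeta$ be a cut-off function at a vertex. The functions $\zeta\operatorname{Re}(A\Psi)$ and $\zeta P$ belong to $H_0^2(\Omega)$ and have smooth bilaplacian. So does the cut-off logarithmic solution if $\alpha=\alpha^*$. They are therefore stream functions of smooth forces. By Lemma 5.2, an arbitrarily small change of $g$ makes all leading parts regular.

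Let $B$ be the product of the distances to the lines through all edges. We now add the stream function $B^2\chi$ with a small affine function $\chi$. By the first step, the leading parts stay regular. At every interior point, $\chi\mapsto\partial_e(B^2\chi)$ is a nonzero linear functional. The same is true of the wall shear $2(\partial_tB)^2\chi$ and of its derivative at every point of an open edge.

We have $u\in C^3$ in two variables and $\omega,\omega'\in C^1$ in one variable, so the parametric transversality theorem applies. For a residual set of $\chi$, zero is a regular value of both functions $u$ in $\Omega$, and of $\omega$ and $\omega'$ on the open edges. The resulting force lies in $\mathcal N$.

*Estimates.* Away from the vertices we use (5.1). At a vertex, put $\rho_j=2^{-j}\rho_0$ and use (5.1) on the rescaled annuli $\{\rho_j/2\le r\le\rho_j\}$. Since $n(\rho)/\rho\ge\rho^\gamma$, the vertex contributes to $m(w,\varepsilon)$ at most

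$$C\varepsilon^{2/\gamma}+C\sum_{j:\ \rho_j^\gamma\ge2\varepsilon}\rho_j^2\,\phi(\varepsilon\rho_j^{-\gamma}). \tag{5.3}$$

For $\phi(\delta)=\delta^{1/2}$ this is $O(\varepsilon^{1/2})$, because $\gamma\le3$. For $\phi(\delta)=\delta|\ln\delta|$ the sum equals

$$\varepsilon\sum_j\rho_j^{2-\gamma}\ln(\rho_j^\gamma/\varepsilon).$$

It is $O(\varepsilon^{2/\gamma})$ for $\gamma>2$, $O(\varepsilon\ln^2\varepsilon)$ for $\gamma=2$, and $O(\varepsilon|\ln\varepsilon|)$ for $\gamma<2$. For $\phi(\delta)=\delta$ and $\gamma<2$, the expression (5.3) is $O(\varepsilon)$.

In the same way, the vertex contributes to (5.2) at most

$$C\varepsilon^{3/\gamma}+C\varepsilon\sum_j\rho_j^{3-\gamma}\ln(\rho_j^\gamma/\varepsilon)\le C\varepsilon\ln^2\varepsilon .\qquad\square$$

To pass from forces to targets, let $g\in X$ be such that both components of $Sg$ are nonzero almost everywhere. Define $q_g$ by (2.2) with $Sg$ in place of $\bar w_0$, and put

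$$v_d=S(f+q_g)-g\in X. \tag{5.4}$$

By Lemma 2.2, this is a bang-bang target with $\bar q_0=q_g$ and $\bar w_0=Sg$.

*Proof.* (Theorem 2.5) Let $\mathcal G=\{v_d\in X:\bar v_0-v_d\in\mathcal N\}$. By Lemma 5.3, its elements are bang-bang targets. The estimates follow from Lemmas 5.3 and 4.1, and (5.4) shows that $\mathcal G$ is nonempty.

Let $v_d^k\to v_d\in\mathcal G$ in $X$. The optimal velocity for $\nu=0$ is the $L^2$-projection of the target onto the closed convex set $S(f+Q_{ad})$. Hence the optimal velocities converge in $L^2$, and the adjoint velocities converge uniformly. By (2.2), any choice of optimal controls converges almost everywhere, and thus in $L^{p'}$. The optimal velocities therefore converge in $X$. As $\mathcal N$ is open, $v_d^k\in\mathcal G$ for large $k$. So $\mathcal G$ is open.

Finally, let $v_d\in X$ be any bang-bang target. Choose $g^k\in\mathcal N$ with $g^k\to\bar v_0-v_d$ in $X$. Then $q_{g^k}\to\bar q_0$ almost everywhere and in $L^{p'}$. The corresponding targets (5.4) lie in $\mathcal G$ and converge to $v_d$ in $X$. □

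*Proof.* (Theorem 2.3, case (V)) At the $j$th vertex, let $\Psi_j$ be the function (3.2). If the angle is $\alpha^*$, take instead the logarithmic solution with leading term $\Psi\ln(1/r)$. Its wall shear is positive near the vertex. With cut-off functions $0\le\zeta_j\le1$ of small disjoint supports, set

$$\psi=\sum_j\zeta_j\Psi_j+\Big(1-\sum_j\zeta_j\Big)B^2+B^2\chi .$$

This is the stream function of a smooth force $g$. Its leading parts are strictly regular by Lemma 5.2. For small affine $\chi$, its wall shear is positive on all open edges, since $s^{\lambda-1}$ dominates $s^2$ near the vertices.

If $\chi$ is also chosen as in the proof of Lemma 5.3, then $\psi$ is strictly regular. Hence $m(Sg,\varepsilon)\le C\varepsilon$. The target (5.4) has the required properties by (4.1). □

*Proof.* (Theorem 2.6) We write $q=q_{\nu,h}$, $v=v_{\nu,h}$, and $w=S_h^*(v-v_d)$. Put $\hat w=S_h^*(\bar v_0-v_d)$, so that $\|\hat w-\bar w_0\|_{L^\infty}=e_h$. Let $\hat q\in Q_{ad}$ minimize $\hat w\cdot\hat q+\frac\nu2|\hat q|^2$ pointwise, and let $\hat v=S_h(f+\hat q)$.

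Adding the variational inequalities for $q$ and $\hat q$ yields

$$0\ge(w-\hat w,q-\hat q)=(v-\bar v_0,v-\hat v).$$

Therefore

$$\|v-\bar v_0\|\le\|\hat v-\bar v_0\|\le Ch^2+\|S(\hat q-\bar q_0)\| .$$

We have $\hat q_i=\bar q_{0,i}$ wherever $|\bar w_{0,i}|>\varepsilon:=M\nu+e_h$. We may assume that $\varepsilon$ is small.

Let $0<\eta'<1$. By Lemma 2.1 and the embedding $H^2\subset C^{0,1-\eta'}$, we have $|S\varphi|\le Cd^{1-\eta'}\|\varphi\|$ for all $\varphi\in L^2(\Omega)^2$. Duality, Hölder's inequality, and (5.2) give

$$\|S(\hat q-\bar q_0)\|\le C\sum_i\int_{\{|\bar w_{0,i}|\le\varepsilon\}}d^{1-\eta'}dx\le C(\varepsilon\ln^2\varepsilon)^{1-\eta'} .$$

By (2.6), $\|w-\bar w_0\|_{L^\infty}\le e_h+C\|v-\bar v_0\|$. So $q_i=\bar q_{0,i}$ wherever $|\bar w_{0,i}|>\varepsilon+C\|v-\bar v_0\|$. A second application of (5.2) bounds the control error. Choosing $\eta'<\eta$, we obtain (2.7). □

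REMARK 5.4. Let $v_d\in\mathcal G$, and consider a vertex with $\alpha<\alpha^*$ and $\operatorname{Re}\lambda<3$, for instance a right angle. Then $A\ne0$ in (3.3). On all but finitely many rays into this vertex, both components of $\bar w_0$ change sign infinitely often. The optimal control $\bar q_0$ thus switches infinitely often between its bounds near the corner.

## 6. Examples

### 6.1. Regular polygons

Table 6.1 lists the rates for a regular polygon with $N$ vertices and no edge parallel to an axis. The decimals are rounded values obtained from (2.3). For $N\le10$, the last column is the exact order for all targets in $\mathcal G$. For $N\ge11$, it is the best order attained by a bang-bang target in $X$.

TABLE 6.1. *Regularization rates on regular polygons without axis-parallel edges.*

| $N$ | $\lambda$ | $\Phi(\varepsilon)$ | order of $\lVert\bar q_\nu-\bar q_0\rVert$ |
|---|---|---|---|
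| 3 | $\operatorname{Re}\lambda>3$ | $\varepsilon^{2/3}$ | $\nu^{1/3}$ |
| 4 | $2.740+1.119i$ | $\varepsilon^{0.730}$ | $\nu^{0.365}$ |
| 5 | $2.307+0.795i$ | $\varepsilon^{0.867}$ | $\nu^{0.433}$ |
| 6 | $2.094+0.605i$ | $\varepsilon^{0.955}$ | $\nu^{0.478}$ |
| 7 to 10 | nonreal, $\operatorname{Re}\lambda<2$ | $\varepsilon\lvert\ln\varepsilon\rvert$ | $(\nu\lvert\ln\nu\rvert)^{1/2}$ |
| $\ge11$ | real | $\varepsilon$ | $\nu^{1/2}$ |

If the polygon is turned until one edge is parallel to an axis, the order drops to $\nu^{1/4}$ for every $N$. This includes the unit square used in [14, Section 6.1].

### 6.2. The cube

Let $\Omega=(0,1)^3$, with three control components and $a_i<0<b_i$. Lemma 4.1 and the construction (5.4) carry over without change. By [14, Lemma 2.1], $S$ maps $L^\infty$ boundedly into $C^1(\bar\Omega)^3$.

Let $v_d$ be a Hölder continuous bang-bang target. Local Schauder estimates bound $\bar w_\nu$ in $C^2$ near the center of a face, uniformly in $\nu$. The normal component vanishes on the face, and so does its normal derivative, because $\nabla\cdot\bar w_\nu=0$. This component is therefore bounded by $Ct^2$, and (4.1) gives

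$$\|\bar q_\nu-\bar q_0\|\ge c\,\nu^{1/4}\quad\text{for small }\nu .$$

The order is attained. Take the adjoint velocity of [14, Section 6.2],

$$w=\begin{pmatrix}2\sin^2(\pi x)\sin(2\pi y)\sin(2\pi z)\\ -\sin^2(\pi y)\sin(2\pi x)\sin(2\pi z)\\ -\sin^2(\pi z)\sin(2\pi x)\sin(2\pi y)\end{pmatrix},$$

and the target (5.4) with $g=-\Delta w$. Then

$$|\{|w_1|\le\varepsilon\}|\le C\varepsilon^{1/2}\int_0^1\!\!\int_0^1|\sin(2\pi y)\sin(2\pi z)|^{-1/2}\,dy\,dz\le C\varepsilon^{1/2},$$

and the other components satisfy the same bound. By (4.1), $\|\bar q_\nu-\bar q_0\|\le C\nu^{1/4}$.
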